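# Limits of dissipative input-free quadratization of polynomial control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratization uses new variables to rewrite a polynomial ODE system as a system of degree at most two. Cai and Pogudin proved that an autonomous system can always be quadratized so that its dissipative equilibria stay dissipative. Model reduction calls for the same property in systems with inputs, with new variables depending on the state only (input-free quadratization).

We establish two limits on such an extension. First, for every $d=8,12,16,\dots$, we give a system with $d^2$ states and two inputs that has an input-free quadratization with one new variable. Preserving dissipativity at a single equilibrium raises the optimal number to between $\binom{d}{d/4}$ and $7\binom{d}{d/4}$. Second, we give a quadratizable planar system with two inputs for which every polynomial input-free quadratization, of any dimension, is unstable under some periodic input that leaves the original equilibrium stable. For an equilibrium common to all inputs, we show that the second phenomenon cannot occur with one input, with constant inputs, or under a prescribed bound on the inputs.

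## 1 Introduction

Many tools for nonlinear control systems are designed for *quadratic-bilinear* models, whose right-hand sides contain only products of two states or of a state and an input, besides terms of lower degree. Other models are brought to this form by adding variables. For instance, with $y=x^2$,

$$
x'=x-x^3+ux \quad\longrightarrow\quad
\begin{cases}x'=x-xy+ux,\\ y'=2y-2y^2+2uy.\end{cases}\tag{1}
$$

Such transformations are a standard first step in model order reduction [1, 9, 11]. They are called *input-free quadratizations* when the new variables do not involve the inputs, so that no derivatives of the inputs appear. Bychkov, Issan, Pogudin, and Kramer [2] characterized the input-affine polynomial systems that admit one.

The transformation may destroy stability. In (1) with $u=0$, the stable equilibrium $x=1$ becomes a point on the line of equilibria $y=1$. Kramer and Willcox [11, Section 4.1] met such zero eigenvalues in balanced truncation and removed them by adding multiples of relations like $y-x^2$. Cai and Pogudin [3] developed this device into a theorem: every autonomous polynomial system has a quadratization that is dissipative at all of its dissipative equilibria. Cai and Zardini [4] then optimized the added terms for region-of-attraction estimates, again for autonomous systems. We are not aware of lower bounds or obstructions for preserving dissipativity in the presence of inputs.

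This paper shows how far the theorem of [3] extends to input-free quadratizations. If one exists at all, dissipativity can be preserved at any finite set of steady states (Proposition 1). Our main results are that this can be exponentially expensive and that it cannot always be done uniformly in the input.

- **Size (Theorem 1).** For $d\geqslant8$ divisible by four, we give a system on $d\times d$ matrices with two inputs that is quadratized by one new variable. With the inputs removed, fewer than $d^3$ new variables preserve dissipativity at its equilibrium $I$. With the inputs, $\binom d{d/4}$ are necessary, even if arbitrary smooth functions of the state are allowed. This bound is tight up to a factor of seven.
- **Uniformity (Theorem 2).** We give a planar system with two inputs, also quadratized by one new variable, for which no polynomial input-free quadratization preserves dissipativity under all periodic inputs. If the variables are linearly independent, constant inputs already give a failure.

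For an equilibrium common to all inputs, Theorem 3 shows that the features of the second example are necessary. In particular, constant inputs can then always be handled with the help of linearly dependent variables.

The first proof relies on the large dimension of certain irreducible representations. In this it resembles the lower bounds for symmetric computation by Landsberg and Ressayre [12] and by Dawar and Wilsenach [6]. Those results assume symmetry. Here the inputs force it on the span of the variables, and the quadratic right-hand side is arbitrary.

Section 2 contains the definitions and two known tools. Sections 3 and 4 prove the two negative results, and Section 5 gives the complementary constructions. Section 6 concludes.

## 2 Preliminaries

We consider systems

$$
\mathbf x'=\mathbf p_0(\mathbf x)+\sum_{i=1}^r u_i\,\mathbf p_i(\mathbf x),\tag{2}
$$

where $\mathbf x=(x_1,\dots,x_n)$ and $\mathbf p_0,\dots,\mathbf p_r\in\mathbb R[\mathbf x]^n$. We write $D_i$ for the derivative along $\mathbf p_i$, and $J$ for Jacobian matrices.

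**Definition 1 (Quadratization).** A *lifting* of (2) of order $m$ consists of new variables $\mathbf y=\mathbf g(\mathbf x)\in\mathbb R[\mathbf x]^m$ and polynomial vector fields $\mathbf q_0,\dots,\mathbf q_r$ on $\mathbb R^{n+m}$ such that $\Phi:=(\mathbf x,\mathbf g(\mathbf x))$ satisfies

$$
D_i\Phi=\mathbf q_i(\Phi),\qquad 0\leqslant i\leqslant r.\tag{3}
$$

The lifted system has right-hand side $\mathbf q_0+\sum u_i\mathbf q_i$. The lifting is a *quadratization* if $\deg\mathbf q_0\leqslant2$ and $\deg\mathbf q_i\leqslant1$ for $i\geqslant1$. It is *irredundant* if $1,x_1,\dots,x_n,g_1,\dots,g_m$ are linearly independent.

Thus "quadratization" always means input-free quadratization [2, Definition 3.4 and Lemma 3.7]. As in [3], the right-hand side is part of the data. Two consequences will be used repeatedly:

- for a quadratization, the space $V:=\operatorname{span}(1,\mathbf x,\mathbf g)$ is invariant under $D_1,\dots,D_r$;
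- a quadratization of a lifted system is, by composition, a quadratization of the original one.

**Definition 2 (Dissipativity at a steady state).** A pair $(\mathbf x^*,\mathbf u^*)$ is a *steady state* if the right-hand side of (2) vanishes there. It is *dissipative* if all eigenvalues of the Jacobian with respect to $\mathbf x$ have negative real part. A lifting is dissipative at this steady state if $(\Phi(\mathbf x^*),\mathbf u^*)$ is dissipative for the lifted system.

**Definition 3 (Dissipativity under an input).** Suppose that $\mathbf p_i(0)=0$ for all $i$. Put $A_i=J(\mathbf p_i)|_0$ and $A(\mathbf u)=A_0+\sum u_iA_i$. Let $\mathbf u(t)$ be a periodic input, always assumed piecewise constant. The *multipliers* are the eigenvalues of the monodromy matrix of $\mathbf x'=A(\mathbf u(t))\mathbf x$, that is, of its solution operator over one period.

The system is *dissipative under* $\mathbf u$ if all multipliers have modulus less than one. It is *unstable under* $\mathbf u$ if some multiplier has modulus greater than one. For a lifting, these terms refer to the point $\Phi(0)$.

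For constant inputs the two notions of dissipativity agree. The next lemma is the argument of [3, Proposition 2].

**Lemma 1 (Stabilizers).** *Consider a lifting of (2) and a dissipative steady state $(\mathbf x^*,\mathbf u^*)$. Let $\mathbf h=(h_1,\dots,h_m)$ be polynomials in $\mathbf x,\mathbf y$ with $\mathbf h(\Phi)=0$. Suppose that all eigenvalues of $J_{\mathbf y}(\mathbf h)$ at $\Phi(\mathbf x^*)$ equal one. Then, for all large $\lambda$, replacing $\mathbf q_0$ by $\mathbf q_0-\lambda(0,\mathbf h)$ gives a lifting dissipative at this steady state.*

*Proof.* The replacement preserves (3). In the coordinates $\mathbf x$ and $\mathbf z=\mathbf y-\mathbf g(\mathbf x)$, the subspace $\mathbf z=0$ is invariant and carries the original system. Hence the Jacobian is block triangular. Its diagonal blocks are the original Jacobian and $M-\lambda J_{\mathbf y}(\mathbf h)$, with $M$ independent of $\lambda$. The eigenvalues of $M/\lambda-J_{\mathbf y}(\mathbf h)$ tend to $-1$ as $\lambda\to\infty$. ∎

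**Example 1.** Subtract $\lambda(y-x^2)$ from $y'$ in (1). At $x=y=1$, $u=0$, the eigenvalues become $-2$ and $-\lambda$. More generally, a set of new variables is called *inner-quadratic* in [3] if each $y_i$ is a product $a_ib_i$ of original or earlier new variables. Then $h_i=y_i-a_ib_i$ satisfy the hypothesis of Lemma 1 at every point.

The first claim of the following lemma is [2, Lemma 3.8]. The second is a standard property of Carleman linearization [5].

**Lemma 2.** *Suppose that $\deg\mathbf p_i\leqslant1$ for $i\geqslant1$ and $\deg\mathbf p_0\leqslant\ell$, where $\ell\geqslant2$. Then the monomials of degrees $2,\dots,\ell$ are the new variables of a quadratization. If all $\mathbf p_i$ vanish at the origin, it can be chosen dissipative under every periodic input under which (2) is dissipative.*

*Proof.* Let $\mathbf m$ be the vector of monomials of degrees $1,\dots,\ell$. The entries of $D_0\mathbf m$ have degree less than $2\ell$. Those of $D_i\mathbf m$, $i\geqslant1$, have degree at most $\ell$. This proves the first claim.

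If all $\mathbf p_i(0)=0$, write

$$
D_i\mathbf m=L_i\mathbf m+(\text{terms of degree}>\ell),\tag{4}
$$

and express each monomial of degree greater than $\ell$ as a product of two variables. The linearization of the lifted system is $L(\mathbf u)=L_0+\sum u_iL_i$, which is block triangular with respect to degree. Its $j$-th diagonal block is the system satisfied by the degree $j$ monomials in a solution of $\mathbf x'=A(\mathbf u)\mathbf x$. So the multipliers of this block are products of $j$ original multipliers. ∎

**Proposition 1.** *If (2) has a quadratization, then it has one that is dissipative at any prescribed finite set of dissipative steady states.*

*Proof.* Lemma 1 with $\mathbf h=\mathbf y-\mathbf g(\mathbf x)$ gives a lifting that is dissipative at these steady states and still has $\deg\mathbf q_i\leqslant1$ for $i\geqslant1$. Quadratize it by Lemma 2. The variables added in this step are inner-quadratic, so a second application of Lemma 1 finishes the proof. ∎

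## 3 Exponential cost of dissipativity

Let $d=4k$ with $k\geqslant2$. Let $X$ be a $d\times d$ matrix of unknown functions, and let $E_{ij}$ denote the matrix units. Consider

$$
X'=\bigl((2-\det X)I-X+u_1U_1+u_2U_2\bigr)X,\tag{5}
$$

where

$$
U_1=\operatorname{diag}(1^2,2^2,\dots,d^2),\qquad U_2=E_{12}+E_{23}+\dots+E_{d-1,d}+E_{d1}.
$$

The pair $(I,0)$ is a steady state. Its Jacobian $Z\mapsto-Z-(\operatorname{tr}Z)I$ has eigenvalues $-1$ and $-1-d$, so it is dissipative.

**Theorem 1.** *The following hold for system (5).*

1. *It has a quadratization of order one.*
2. *The autonomous system obtained by setting $\mathbf u=0$ has a quadratization of order less than $d^3$ that is dissipative at $I$.*
3. *Every input-free quadratization dissipative at $(I,0)$ has order at least $\binom dk$. This remains true if the new variables are arbitrary $C^\infty$ functions on a neighborhood of $I$.*
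4. *There is a quadratization of order at most $7\binom dk$ that is dissipative at $(I,0)$.*

**Remark 1.** We have $\binom d{d/4}=\Theta(c^d/\sqrt d)$ with $c=4/3^{3/4}\approx1.755$. The bound is therefore exponential in the square root of the state dimension. For $d=40$ it exceeds $8\cdot10^8$.

Parts 3 and 4 are Propositions 2 and 3 below. We start with the other two. Throughout the section, $\delta=\det X$.

*Proof of parts 1 and 2.* The variable $y=\delta$ makes (5) quadratic-bilinear and satisfies

$$
y'=y\,\bigl(d(2-y)-\operatorname{tr}X+u_1\operatorname{tr}U_1\bigr).
$$

This proves part 1.

For part 2 we use the Faddeev–LeVerrier recurrence

$$
Y_1=X,\qquad Y_{j+1}=X\bigl(\tfrac1j\operatorname{tr}(Y_j)I-Y_j\bigr).\tag{6}
$$

Suppose that $X=\operatorname{diag}(\mu_1,\dots,\mu_d)$, and put $\mu_S=\prod_{l\in S}\mu_l$. By induction, $Y_j$ is diagonal, and its $i$-th entry is the sum of $\mu_S$ over the $j$-element sets $S\ni i$. For $|S|=j$ and $\mathbf u=0$,

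$$
\mu_S'=\mu_S\Bigl(j(2-\delta)-\operatorname{tr}X+\sum_{l\notin S}\mu_l\Bigr).
$$

Therefore

$$
Y_d=\delta I,\qquad Y_{d+1}=0,\qquad D_0Y_j=\bigl(j(2-\delta)-\operatorname{tr}X\bigr)Y_j+jY_{j+1}.
$$

These polynomial identities are compatible with conjugation. They hold for all $X$ because diagonalizable complex matrices are dense. So the $(d-1)d^2$ entries of $Y_2,\dots,Y_d$ quadratize the autonomous system. The relations (6) are quadratic and have a unitriangular Jacobian with respect to the new variables, so Lemma 1 applies. ∎

### 3.1 The lower bound

The inputs make the span of the variables a representation of $\mathfrak{sl}_d$. We will show that, if it is small, all quadratic relations among the variables are preserved by an additional scaling. This scaling multiplies $X$ by $s$ but leaves $\det X$ unchanged, and it produces a curve of equilibria as in (1).

Every finite-dimensional real representation of $\mathfrak{sl}_d(\mathbb R)$ is a direct sum of irreducible representations $W_\alpha$. Here $\alpha=(\alpha_1\geqslant\dots\geqslant\alpha_d)$ is an integer vector, defined up to adding a constant to all entries. Write $|\alpha|=\sum\alpha_i$. We need two classical facts.

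**(R1)** Weyl's dimension formula [8]:

$$
\dim W_\alpha=\prod_{i<j}\frac{\alpha_i-\alpha_j+j-i}{j-i}.
$$

**(R2)** Weyl's inequalities for tensor products [7]: every irreducible summand of $W_\alpha\otimes W_\beta$ is $W_\gamma$ for some $\gamma$ with $|\gamma|=|\alpha|+|\beta|$ and

$$
\gamma_{i+j-1}\leqslant\alpha_i+\beta_j,\qquad \gamma_{i+j-d}\geqslant\alpha_i+\beta_j,
$$

each inequality holding whenever its indices lie between $1$ and $d$.

**Definition 4 (Flat weights and charge).** We call $\alpha$ *flat* if $\alpha_k=\alpha_{k+1}=\dots=\alpha_{3k+1}$. The *charge* of any $\alpha$ is $c(\alpha)=|\alpha|-d\,\alpha_{2k}$.

Neither notion changes when a constant is added to all entries. The trivial representation is flat and has charge $0$. Since $k\geqslant2$, the standard representation $(1,0,\dots,0)$ is flat and has charge $1$.

**Lemma 3.**

1. *If $\alpha$ is not flat, then $\dim W_\alpha\geqslant\binom dk$.*
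2. *If $\alpha$ and $\beta$ are flat, then every irreducible summand of $W_\alpha\otimes W_\beta$ has charge $c(\alpha)+c(\beta)$.*

*Proof.* If $\alpha$ is not flat, then $\alpha_j>\alpha_{j+1}$ for some $k\leqslant j\leqslant3k$. Each factor in (R1) is then at least the corresponding factor for $(1^j,0^{d-j})$, the weight of $\Lambda^j\mathbb R^d$. Thus $\dim W_\alpha\geqslant\binom dj\geqslant\binom dk$.

For the second claim, (R2) gives

$$
\alpha_{3k}+\beta_{3k}\leqslant\gamma_{2k}\leqslant\alpha_k+\beta_{k+1}.
$$

By flatness, both bounds equal $\alpha_{2k}+\beta_{2k}$. It remains to use $|\gamma|=|\alpha|+|\beta|$. ∎

For a matrix $U$, let $\partial_U$ be the derivative along the vector field $X\mapsto UX$. Then $U\mapsto\partial_{U^\top}$ is a representation of the Lie algebra of $d\times d$ matrices. Under $\mathfrak{sl}_d$, each column of $X$ spans a standard representation and $\delta$ spans a trivial one. For system (5),

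$$
D_0=(2-\delta)\,\partial_I-\sum_{i,j}X_{ij}\,\partial_{E_{ij}},\qquad D_1=\partial_{U_1},\qquad D_2=\partial_{U_2}.\tag{7}
$$

**Proposition 2.** *Consider a quadratization of (5) of order $m<\binom dk$, whose new variables are $C^\infty$ functions on an open set $\Omega\ni I$. Then a regular curve of zeros of $\mathbf q_0$ passes through $\Phi(I)$. In particular, the quadratization is not dissipative at $(I,0)$.*

*Proof.* **Step 1: the span of the variables is flat.** The matrices $U$ with $\partial_UV\subseteq V$ form a Lie algebra containing $U_1$ and $U_2$. The summands of $U_2$ are eigenvectors of $[U_1,\cdot\,]$ with the distinct eigenvalues

$$
-3,\ -5,\ \dots,\ -(2d-1),\ d^2-1.
$$

So this Lie algebra contains each summand, and these generate $\mathfrak{sl}_d$. Hence $V$ is a representation of $\mathfrak{sl}_d$.

The subrepresentation $\operatorname{span}(1,X)$ has only flat summands. The quotient has dimension at most $m<\binom dk$. By Lemma 3, all irreducible summands of $V$ are flat.

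**Step 2: the additional scaling.** Let $\mathcal A$ be the sum of all finite-dimensional $\mathfrak{sl}_d$-invariant subspaces of $C^\infty(\Omega)$. It is an algebra. It is also the direct sum of its isotypic components $\mathcal A_\alpha$, where $\mathcal A_\alpha$ is the sum of all copies of $W_\alpha$. Let $\mathcal F$ be the sum of the $\mathcal A_\alpha$ with $\alpha$ flat. Then $V\subseteq\mathcal F$ and $\delta\in\mathcal F$.

For $s>0$, let $\Theta_s$ be the linear operator on $\mathcal A$ that multiplies $\mathcal A_\alpha$ by $s^{c(\alpha)}$. Then

$$
\Theta_s1=1,\qquad\Theta_sX_{ij}=sX_{ij},\qquad\Theta_s\delta=\delta.
$$

Multiplication $\mathcal A\otimes\mathcal A\to\mathcal A$ is a homomorphism of representations, so Lemma 3 gives

$$
\Theta_s(f_1f_2)=\Theta_s(f_1)\,\Theta_s(f_2)\qquad\text{for }f_1,f_2\in\mathcal F.\tag{8}
$$

Every $\partial_U$ maps each $\mathcal A_\alpha$ to itself. For traceless $U$ this holds by definition, and for $U=I$ it holds because $\partial_I$ commutes with $\mathfrak{sl}_d$. Thus every $\partial_U$ preserves $\mathcal F$ and commutes with $\Theta_s$.

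**Step 3: the curve of equilibria.** Apply $\Theta_s$ to the identity $\mathbf q_0(\Phi)=D_0\Phi$. By (7) and $\deg\mathbf q_0\leqslant2$, both sides are sums of products of two elements of $\mathcal F$. So (8) yields

$$
\mathbf q_0(\Theta_s\Phi)=\Bigl((2-\delta)\,\partial_I-s\sum_{i,j}X_{ij}\,\partial_{E_{ij}}\Bigr)\Theta_s\Phi .
$$

At $X=tI$, the right-hand side equals $(2-t^d-st)\,(\partial_I\Theta_s\Phi)(tI)$. For $t$ near $1$, put

$$
s(t)=\frac{2-t^d}{t},\qquad \mathbf w(t)=(\Theta_{s(t)}\Phi)(tI).
$$

Then $\mathbf w$ is smooth, $\mathbf w(1)=\Phi(I)$, and $\mathbf q_0(\mathbf w(t))=0$. The $X$-part of $\mathbf w(t)$ is $(2-t^d)I$. Hence $\mathbf w'(1)$ is a nonzero vector in the kernel of the Jacobian of $\mathbf q_0$ at $\Phi(I)$. ∎

### 3.2 A matching construction

**Proposition 3.** *System (5) has a quadratization of order at most $7\binom dk$ that is dissipative at $(I,0)$.*

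*Proof.* Split $\{1,\dots,d\}$ into consecutive blocks $C_1,\dots,C_4$ of size $k$, and write $\overline S$ for the complement of a set $S$. Let $X_j$ be the $j$-th column of $X$. Put $\omega_S=\bigwedge_{j\in S}X_j$, with the factors in increasing order. The coordinates of $\omega_S$ are the minors of $X$ with column set $S$.

**The variables.** We take the coordinates of

- $\omega_S$, where $S$ is an initial segment of $C_1$ or $C_2$ and $|S|\geqslant2$;
- $\omega_{\overline S}$, where $S$ is a nonempty initial segment of $C_3$ or $C_4$;
- $\delta$, which is the only coordinate of $\omega_{\{1,\dots,d\}}$, and $\psi:=\delta\,\omega_{C_1}$.

Since $\binom d{j-1}\leqslant\frac13\binom dj$ for $j\leqslant k$, their number satisfies

$$
m\leqslant4\sum_{j=0}^k\binom dj+\binom dk\leqslant7\binom dk.
$$

The coordinates of each listed vector span a space invariant under all $\partial_U$. By (7), these variables give a quadratization.

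**The relations.** The variables satisfy the following relations of degree at most two.

(i) For consecutive nonempty initial segments $S\subset S\cup\{j\}$ of $C_1$ or $C_2$, we have $\omega_{S\cup\{j\}}=\omega_S\wedge X_j$.

(ii) Let $S$ be an initial segment of $C_3$ or $C_4$ with last element $j$, and let $T=\overline S$. Then $\omega_T\wedge X_i=0$ for $i\in T$, and $\omega_T\wedge X_j=\pm\omega_{T\cup\{j\}}$.

(iii) $\psi=\delta\,\omega_{C_1}$.

(iv) There are bilinear forms $b_1,b_2$ such that $b_1(\omega_{\overline{C_3}},\omega_{\overline{C_4}})=b_2(\psi,\omega_{C_2})$, and both sides equal $1$ at $X=I$.

Only (iv) needs a proof. Let $\Delta$ be the leading principal minor of $X$ of order $2k$. Then $\delta\Delta$ is a coordinate of $\psi\wedge\omega_{C_2}$, which defines $b_2$.

Jacobi's identity [10, Section 0.8.4] says that the minor of $X^{-1}$ with rows $P$ and columns $Q$ equals $\pm\delta^{-1}$ times the minor of $X$ with rows $\overline Q$ and columns $\overline P$. The sign is positive if $P=Q$. So the principal minor of $X^{-1}$ on $C_3\cup C_4$ is $\Delta/\delta$.

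Expand this minor along the rows $C_3$ by Laplace's formula. By Jacobi's identity, each term is, up to sign, a coordinate of $\omega_{\overline{C_3}}/\delta$ times a coordinate of $\omega_{\overline{C_4}}/\delta$. Multiplying by $\delta^2$ expresses $\delta\Delta$ as the required form $b_1$.

**The stabilizers.** We claim that the Jacobian of (i)–(iv) with respect to the new variables has rank $m$ at $\Phi(I)$. At this point, $\omega_S=e_S:=\bigwedge_{j\in S}e_j$ and $\delta=1$. Take a vector in the kernel of this Jacobian, and denote its components by dots.

By (i), $\dot\omega_S=0$ for the initial segments of $C_1$ and $C_2$. The equations $\dot\omega_T\wedge e_i=0$, $i\in T$, show that $\dot\omega_T$ is a multiple of $e_T$. The remaining equations in (ii) give $\dot\omega_T=\dot\delta\,e_T$, by downward induction on $|T|$. By (iii), $\dot\psi=\dot\delta\,e_{C_1}$. Now (iv) reads $2\dot\delta=\dot\delta$. So $\dot\delta=0$, and the whole vector is zero.

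By the claim, suitable linear combinations $h_1,\dots,h_m$ of the relations satisfy $J_{\mathbf y}(\mathbf h)=I$ at $\Phi(I)$. They have degree at most two, so Lemma 1 finishes the proof. ∎

**Remark 2.** Inner-quadratic variables cannot attain this bound, since they are monomials. Indeed, suppose that $V$ is spanned by monomials. The monomial $X_{11}^2X_{22}\cdots X_{dd}$ occurs in $D_0X_{11}$, so it is a product of two monomials from $V$. One of them involves at least $d/2$ columns. The operators $\partial_{E_{ij}}$, $i\neq j$, change the row index of one factor at a time, without cancellation. Hence every monomial quadratization of (5) has order at least $d^{d/2}$.

## 4 Nonexistence of uniformly dissipative quadratizations

In [3, Theorem 1], one quadratization serves all dissipative equilibria. The analogue for (2) would be one quadratization serving all inputs under which the system is dissipative. This fails for

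$$
x_1'=-x_1-x_2+u_1x_1,\qquad x_2'=-x_2-u_1x_2+u_2(x_1+x_1^2).\tag{9}
$$

The variable $y=x_1^2$ quadratizes (9), because $y'=-2y-2x_1x_2+2u_1y$. The linearization at the origin is given by

$$
A_0=\begin{pmatrix}-1&-1\\0&-1\end{pmatrix},\qquad
A_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
A_2=\begin{pmatrix}0&0\\1&0\end{pmatrix}.
$$

**Theorem 2.** *Consider any polynomial input-free quadratization of (9), of any order.*

1. *There is a periodic input under which (9) is dissipative and the quadratization is unstable.*
2. *If the quadratization is irredundant, this input can be chosen constant.*

The reason is that $u_1$ preserves area in the plane but expands volume on the span of the image of every quadratization. Here

$$
D_1=x_1\partial_{x_1}-x_2\partial_{x_2},\qquad D_2=(x_1+x_1^2)\,\partial_{x_2}.
$$

**Lemma 4.** *Let $H\subset\mathbb R[x_1,x_2]$ be a finite-dimensional space that contains $x_2$ and is invariant under $D_1$ and $D_2$. Then $\operatorname{tr}D_1|_H>0$ and $\operatorname{tr}D_2|_H=0$.*

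*Proof.* The monomial $x_1^ax_2^b$ is an eigenvector of $D_1$ with eigenvalue $a-b$, which we call its weight. So $H$ is a direct sum of weight spaces $H_w$.

The summands $x_1\partial_{x_2}$ and $x_1^2\partial_{x_2}$ of $D_2$ raise the weight by $2$ and $3$, respectively. Hence each of them preserves $H$, and $\operatorname{tr}D_2|_H=0$.

For $w>0$, their $w$-th powers are $x_1^w\partial_{x_2}^w$ and $x_1^{2w}\partial_{x_2}^w$. Both are injective on polynomials of weight $-w$, since every monomial of this weight is divisible by $x_2^w$. Therefore

$$
\dim H_w\geqslant\dim H_{-w},\qquad\dim H_{2w}\geqslant\dim H_{-w}.
$$

By the first inequality, all terms of

$$
\operatorname{tr}D_1|_H=\sum_{w>0}w\,(\dim H_w-\dim H_{-w})
$$

are nonnegative. Take the largest $w$ with $H_{-w}\neq0$. It is positive because $x_2\in H$. Then $H_{2w}\neq0=H_{-2w}$, so the term with index $2w$ is positive. ∎

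We also need a classical trace argument going back to Burnside (see [13]).

**Lemma 5.** *Let $\Sigma$ be a semigroup of invertible operators on a finite-dimensional complex space $S$, with no common invariant subspace except $0$ and $S$. If all eigenvalues of its elements have modulus at most one, then $\Sigma$ is bounded.*

*Proof.* Burnside's theorem states that an irreducible algebra of operators on $S$ is all of $\operatorname{End}(S)$. So $\Sigma$ contains a basis $\{M_j\}$ of $\operatorname{End}(S)$. The functionals $M\mapsto\operatorname{tr}(MM_j)$ are coordinates on $\operatorname{End}(S)$, and they are bounded by $\dim S$ on $\Sigma$. ∎

*Proof of Theorem 2.* After translating the new variables, we may assume that $\Phi(0)=0$. By (3), all $\mathbf q_i$ then vanish at the origin. Put $N_i=J(\mathbf q_i)|_0$. For $i=1,2$ we have $D_i\Phi=N_i\Phi$.

Let $H$ be the span of the entries of $\Phi$, and let $\mathbf b$ be a column vector listing a basis of $H$. Write $\Phi=P\mathbf b$, where $P$ is injective, and $D_i\mathbf b=M_i\mathbf b$ for $i=1,2$. Then $N_iP=PM_i$. So $T:=\operatorname{im}P$ is invariant under $N_1$ and $N_2$, and Lemma 4 gives

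$$
\tau:=\operatorname{tr}N_1|_T>0,\qquad\operatorname{tr}N_2|_T=0.\tag{10}
$$

If the quadratization is irredundant, then $T$ is the whole space. For $\mathbf u=(t,t^2)$, the matrix $A(\mathbf u)$ has the double eigenvalue $-1$. The lifted Jacobian has trace $\operatorname{tr}N_0+t\tau$, which is positive for large $t$. This proves part 2.

For part 1, suppose that the quadratization is never unstable under a periodic input under which (9) is dissipative.

**Step 1: short pulses.** A *word* $\sigma$ is a nonempty finite sequence of pairs $(i_j,a_j)\in\{0,1,2\}\times\mathbb R$ such that $a_j>0$ whenever $i_j=0$. For a triple of operators $K=(K_0,K_1,K_2)$, put $K^\sigma=\prod_je^{a_jK_{i_j}}$.

The factor $e^{aK_0}$ is the solution operator for zero input during time $a$. For $i=1,2$, setting $u_i=a/\varepsilon$ and the other input to zero during time $\varepsilon$ gives $e^{\varepsilon K_0+aK_i}$. This tends to $e^{aK_i}$ as $\varepsilon\to0$.

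Hence $A^\sigma$ and $N^\sigma$ are limits of the original and lifted monodromy matrices along the same sequence of periodic inputs. The spectral radius $\rho$ is continuous, so our assumption implies

$$
\|A^\sigma\|<1\quad\Longrightarrow\quad\rho(N^\sigma)\leqslant1,\tag{11}
$$

where $\|\cdot\|$ is the Euclidean operator norm.

**Step 2: an irreducible quotient.** Let $\kappa=\dim T$, and let the $N_i$ act on $\Lambda^\kappa\mathbb C^{2+m}$ by the Leibniz rule. Let $v_0$ be the wedge product of a basis of $T$. Let $W$ be the smallest subspace containing $v_0$ and invariant under the three operators. Let $W'$ be a maximal proper invariant subspace of $W$.

Denote by $B_0,B_1,B_2$ the induced operators on $S=W/W'$. They have no nontrivial common invariant subspace. The image $v$ of $v_0$ is nonzero, and by (10),

$$
B_1v=\tau v,\qquad B_2v=0.
$$

Each eigenvalue of $B^\sigma$ is a product of $\kappa$ eigenvalues of $N^\sigma$. By (11), all elements of the semigroup

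$$
\Sigma=\{B^\sigma:\|A^\sigma\|<1\}
$$

have spectral radius at most one.

Since $A_0+A_0^\top\preceq-I$, we have $\|e^{tA_0}\|\leqslant e^{-t/2}$ for $t>0$. So $\Sigma$ contains $e^{tB_0}$ for all $t>0$, and it contains $e^{aB_i}e^{B_0}$ for $i=1,2$ and small $|a|$. A subspace invariant under $\Sigma$ is therefore invariant under $B_0,B_1,B_2$. By Lemma 5, $\Sigma$ is bounded.

**Step 3: the contradiction.** Fix $t>0$. Direct multiplication gives

$$
e^{aA_1}e^{tA_0}e^{A_2/t}e^{aA_1}=e^{-t}\begin{pmatrix}0&-t\\1/t&e^{-2a}\end{pmatrix},
$$

which is bounded for $a\geqslant0$. After multiplication on the left by $e^{cA_0}$, with $c$ large and independent of $a$, all these matrices have norm less than one. Since $\Sigma$ is bounded and $e^{cB_0}$ is invertible, the vectors

$$
e^{aB_1}e^{tB_0}e^{B_2/t}e^{aB_1}v=e^{a\tau}\,e^{aB_1}e^{tB_0}v
$$

are bounded for $a\geqslant0$. As $\tau>0$, it follows that $e^{tB_0}v$ lies in the linear subspace

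$$
S_-=\{w\in S: e^{aB_1}w\to0\text{ as }a\to+\infty\}.
$$

This holds for every $t>0$. Letting $t\to0$, we get $v\in S_-$, which contradicts $e^{aB_1}v=e^{a\tau}v$. ∎

## 5 Constructions for restricted inputs

The following theorem shows which features of the counterexample cannot be removed.

**Theorem 3.** *Suppose that (2) has a quadratization and that $\mathbf p_i(0)=0$ for all $i$. Let $\mathcal U$ be the set of periodic inputs under which (2) is dissipative. For each of the following classes, some quadratization is dissipative under all inputs of the class:*

1. *the inputs in $\mathcal U$ bounded by a prescribed constant;*
2. *all of $\mathcal U$, provided that $r=1$ or that $\mathbf p_1,\dots,\mathbf p_r$ are linear;*
3. *the constant inputs in $\mathcal U$.*

**Remark 3.** By part 2 of Theorem 2, the quadratization in part 3 cannot always be irredundant. Ours contains variables that vanish identically on the original trajectories. Also, for $n=1$, finite dimensionality of $V$ forces $\mathbf p_1,\dots,\mathbf p_r$ to be linear. So (9) has the least possible numbers of states and inputs.

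*Proof.* Linear $\mathbf p_1,\dots,\mathbf p_r$ are covered by Lemma 2. Otherwise, take the space $V$ of some quadratization. Let $\mathbf g$ be a basis of its subspace of polynomials without constant and linear terms. Since $\mathbf p_i(0)=0$, for $i\geqslant1$ there are constant matrices $G_i$ and $R_i$ with

$$
\mathbf p_i=A_i\mathbf x+G_i\mathbf g,\qquad D_i\mathbf g=R_i\mathbf g.
$$

**Reduction to a linear problem.** Suppose that square matrices $K_0,\dots,K_r$, at least as large as the $R_i$, satisfy

$$
K_i=\begin{pmatrix}R_i&*\\0&*\end{pmatrix}\qquad\text{for }i\geqslant1.\tag{12}
$$

Pad $\mathbf g$ with zeros to a vector $\hat{\mathbf g}=(\mathbf g,0)$ of the matching size, and write $\mathbf w=(\mathbf y,\mathbf z)$ accordingly. Then

$$
\begin{aligned}
\mathbf x'&=\mathbf p_0(\mathbf x)+\sum_{i\geqslant1}u_i(A_i\mathbf x+G_i\mathbf y),\\
\mathbf w'&=D_0\hat{\mathbf g}(\mathbf x)+K_0\bigl(\mathbf w-\hat{\mathbf g}(\mathbf x)\bigr)+\sum_{i\geqslant1}u_iK_i\mathbf w
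\end{aligned}
$$

is a lifting of (2) with new variables $\mathbf w=\hat{\mathbf g}(\mathbf x)$. Its input fields are linear.

Both $\hat{\mathbf g}$ and $D_0\hat{\mathbf g}$ vanish to second order at the origin. So the linearization is block triangular, with diagonal blocks $A(\mathbf u)$ and $K(\mathbf u)=K_0+\sum u_iK_i$. By Lemma 2, it suffices to find matrices satisfying (12) for which $\mathbf w'=K(\mathbf u)\mathbf w$ is dissipative under the required inputs.

**Part 1.** Take $K_i=R_i$ and $K_0=-\lambda I$, where $\lambda$ exceeds the supremum of $\|\sum u_iR_i\|$ over the allowed input values.

For the other two parts, choose $\ell\geqslant\max_j\deg g_j$ and complete $\mathbf g$ to a basis $\mathbf m$ of the span of the monomials of degrees $2,\dots,\ell$. Define $L_i$ by (4). As in the proof of Lemma 2, the linear system with matrix $L(\mathbf u)$ is dissipative under every input in $\mathcal U$. For $i\geqslant1$, the first block row of $L_i$ is $(R_i,\ 0)$.

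**Part 2.** Let $r=1$. Every real square matrix is similar to its transpose [10]. Apply this first to $L_1$ and then to the block $R_1^\top$ of $L_1^\top$. It follows that $L_1$ is similar to a matrix $K_1$ of the form (12). Define $K_0$ from $L_0$ by the same similarity.

**Part 3.** Write

$$
L(\mathbf u)=\begin{pmatrix}R&C\\Q&P\end{pmatrix}.
$$

Here $C$ is constant, $P$ and $Q$ are affine in $\mathbf u$, and $R=R_0+\sum u_iR_i$ for a constant matrix $R_0$. Let $K(\mathbf u)$ be the matrix of the system

$$
\eta'=R\eta+CQ\xi+C(P+I)\zeta,\qquad\xi'=\eta-\xi,\qquad\zeta'=Q\xi+P\zeta.
$$

It is affine in $\mathbf u$ and satisfies (12). For constant $\mathbf u$, replace the coordinate $\eta$ by $e=\eta-\xi-R\xi-C\zeta$. The system becomes

$$
e'=-e,\qquad\xi'=R\xi+C\zeta+e,\qquad\zeta'=Q\xi+P\zeta.
$$

So the eigenvalues of $K(\mathbf u)$ are $-1$ and those of $L(\mathbf u)$. ∎

## 6 Conclusions

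The existence theorem of Cai and Pogudin carries over to input-free quadratizations at finitely many steady states, with two limitations. Dissipativity at one steady state can raise the order from one to $\Theta\bigl(\binom d{d/4}\bigr)$ for a system with $d^2$ states. Over all periodic inputs of unrestricted size, it may be impossible to preserve at any order. Both effects arise because the span of the variables must be invariant under the input fields. Our bounds therefore do not apply to quadratizations whose new variables involve the inputs.

Several questions remain open. We do not know whether a single input can force a superpolynomial cost of dissipativity, or whether the cost can be exponential in the state dimension for a system with a quadratization of order one. It would also be useful to extend part 3 of Theorem 3 to equilibria that move with the input.
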